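# The Price of Message Passing: Exact Adversarial Rademacher Exponents of GCNs in Fixed Feature Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for Graph Convolutional Networks (GCNs) under node feature attacks suggest that a normalized filter, bounded weights and low-dimensional features secure the usual $n^{-1/2}$ rate. We determine when this is true. For ReLU GCNs with Frobenius-bounded weights and unrestricted width, we find the exponent of the worst-case adversarial Transductive Rademacher Complexity (TRC) for every fixed depth $L$ and feature dimension $d$. It equals $1/2$ precisely when $L\le2$, when $L=3$ and $d\le5$, or when $L=4$ and $d=1$. It equals $\frac{(d+2)(2d+1)}{6(d^2-1)}$ when $L=3$ and $d\ge6$. In all other cases, including five layers with scalar features, it equals $1/3$. The lower bounds use simple undirected graphs of growing degree, the random-walk filter and sufficiently small perturbations. The exponent is $1/2$ without an attack or with bounded degrees, so the slowdown comes from the interaction of attack and aggregation. The construction also disproves the adversarial TRC bound of Wen et al. (2025) for binary classification.

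## 1 Introduction

A GCN classifies a node by aggregating information from its neighborhood. An attacker who may perturb every feature vector therefore controls many inputs of one prediction, even when each input is a single number. It is natural to ask how much this freedom costs in generalization.

Wen et al. (2025) study this question through the adversarial TRC. Their bound does not depend on the width, and it sees the graph only through a norm of the filter. They read it as an $n^{-1/2}$ rate at every depth, and they recommend normalized filters and low-dimensional feature projection.

We impose both recommendations and find the best exponent that any bound uniform over graphs and widths can have. With $m$ of the $n$ nodes labeled, put $\mu=m(n-m)/n$. The worst-case adversarial TRC is $\mu^{-\alpha(d,L)+o(1)}$, with $\alpha$ given in Table 1.

**Table 1: The exponent $\alpha(d,L)$.**

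| | $d=1$ | $2\le d\le5$ | $d\ge6$ |
|---|---|---|---|
| $L\le2$ | $1/2$ | $1/2$ | $1/2$ |
| $L=3$ | $1/2$ | $1/2$ | $\alpha_d:=\dfrac{(d+2)(2d+1)}{6(d^2-1)}$ |
| $L=4$ | $1/2$ | $1/3$ | $1/3$ |
| $L\ge5$ | $1/3$ | $1/3$ | $1/3$ |

The numbers $\alpha_d$ decrease from $\alpha_6=52/105$ to $1/3$. Our contributions, for fixed $d$ and $L$ and Frobenius-bounded weights, are as follows.

- We prove these rates as upper bounds, up to logarithms, for all widths, all $\ell_r$ attacks and all filters with absolute row sums at most one.
- We match every exponent on simple undirected graphs. The weights store many codewords, the attacker writes one of them across a neighborhood, and the graph checks it.
- We show that the slowdown needs both an attack and unbounded degrees, that it produces an actual uniform generalization gap, and that Theorem 4.1 of Wen et al. fails by a polynomial factor for $L=3$ and $d\ge10$.

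## 2 Related Work

**Adversarial Rademacher complexity.** Yin et al. (2019) and Awasthi et al. (2020) treat linear models and shallow networks. For deep networks, the bound of Xiao et al. (2022) depends on the width, that of Mustafa et al. (2022) on the dimension of the perturbation, and that of Xiao et al. (2024) on entrywise $\ell_1$ norms. For a Frobenius-bounded GCN, all three quantities can grow while $d$ stays fixed. The lower bounds in this literature are of order $n^{-1/2}$ in fixed dimension.

**Generalization analysis of GCNs.** Esser et al. (2021) bound the TRC without attacks. Under attacks, Wen et al. (2025) adapt the peeling argument of Golowich et al. (2018), and Cao et al. (2025) cover the perturbation set of the whole feature matrix. Sun & Lin (2024) and Liang et al. (2026) give PAC-Bayesian analyses of graph-level prediction. To our knowledge, no earlier work shows that message passing changes the adversarial exponent in fixed dimension.

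**Sources of the techniques.** Our lower bound adapts the Merlin–Arthur protocol for the index problem (Chakrabarti et al., 2014), in which a prover supplies a whole row of a table to certify one entry. We implement it with the codes of Gallager (1963) and the harmonic analysis of ReLU networks (Bach, 2017). The upper bound builds on Maurey's sampling method (Pisier, 1981), its multiscale use for convex hulls (Carl et al., 1999), layerwise covering (Bartlett et al., 2017) and zonoid approximation (Matoušek, 1996).

## 3 Notations and Preliminaries

**Notations.** Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and $B^h$ is the unit ball of $\mathbb R^h$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute row sum. We write $[L]=\{1,\dots,L\}$ and $\phi(u)=\max\{u,0\}$.

**Preliminaries.** An *instance* consists of a graph on $n$ nodes with adjacency matrix $A$, a filter $P=g(A)$ with $\|P\|_\infty\le1$, features $X\in\mathbb R^{n\times d}$ with rows in $B^d$, labels $y_i\in\{\pm1\}$, a radius $\varepsilon\in[0,1]$ and an exponent $r\in[1,\infty]$. The *random-walk filter* averages over the neighbors of a node. A matrix $\widetilde X$ is *admissible* if $\|\widetilde x_i-x_i\|_r\le\varepsilon$ for all $i$.

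The class $\mathcal F$ consists of the networks
$$H^{(0)}=X,\qquad H^{(l)}=\phi(PH^{(l-1)}W^{(l)}),\qquad f(A,X)=PH^{(L-1)}W^{(L)}\in\mathbb R^n,$$
with arbitrary finite widths and $\|W^{(l)}\|_F\le1$ for $l\in[L]$. This is the binary class of Wen et al. with weight exponent $2$ and $\omega=1$. Other norm bounds follow by homogeneity. Our results also hold with a final ReLU, because $\phi$ is 1-Lipschitz and our lower-bound networks have nonnegative outputs.

As in Wen et al., each node is attacked separately:
$$\widetilde f_i=\min_{\widetilde X\text{ admissible}}y_if(A,\widetilde X)_i,\qquad \mathfrak R_{m,n}(\widetilde{\mathcal F})=\frac1\mu\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_i\widetilde f_i .$$
The $\sigma_i$ are independent. Each equals $+1$ with probability $\mu/n$, equals $-1$ with probability $\mu/n$, and is $0$ otherwise.

Let $\ell_\theta(u)=\min\{1,\phi(1-u/\theta)\}$ be the ramp loss. For a uniformly random training set of size $m$, let $\mathrm{Gen}(f)$ be the test average of $\ell_\theta(\widetilde f_i)$ minus its training average. By El-Yaniv & Pechyony (2009) and contraction, with probability at least $1-\delta$,
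$$\sup_{f\in\mathcal F}\mathrm{Gen}(f)\le\theta^{-1}\mathfrak R_{m,n}(\widetilde{\mathcal F})+C\sqrt{\log(2/\delta)/\mu}.\tag{1}$$

## 4 Main Results

### 4.1 General Analysis: Upper Bound

**Theorem 4.1.** *There is $C=C(d,L)$ such that every instance satisfies*
$$\mathfrak R_{m,n}(\widetilde{\mathcal F})\le C\mu^{-\alpha(d,L)}\log^C(e+\mu).$$

**Remark 4.2.** The proof is in Appendix B. It attaches two exponents to each layer. At accuracy $\gamma$, describing one neuron takes about $\gamma^{-p}$ bits. Describing one input, as seen through the weights, takes about $\gamma^{-q}$ bits. We show that the whole layer then takes about $\gamma^{-\max\{2,p+q\}}$ bits. Aggregating ReLU features of a $D$-dimensional input gives
$$p_D=\frac{2(D-1)}{D+2},\qquad q_D=\frac{2(D-1)}{2D+1},\qquad p_D+q_D=\frac1{\alpha_D}.$$
The threshold in Table 1 comes from $p_5+q_5<2<p_6+q_6$.

### 4.2 General Analysis: Lower Bound

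Fix an integer $D\ge6$ and assume one of the following:
$$\text{(a) }L=3,\ d=D;\qquad\text{(b) }L\ge4,\ d\ge2;\qquad\text{(c) }L\ge5,\ d=1.\tag{2}$$

**Theorem 4.3.** *Under (2), there is $\varepsilon_0=\varepsilon_0(d,L,D)>0$ such that each $\varepsilon\in(0,\varepsilon_0]$ admits constants $c,\mu_0>0$ with the following property. Whenever $\mu\ge\mu_0$, some simple undirected graph on $n$ nodes, with the random-walk filter, features in $B^d$ and all labels $+1$, satisfies*
$$\mathfrak R_{m,n}(\widetilde{\mathcal F})\ge c\,\mu^{-\alpha_D}\qquad\text{for every }r\in[1,\infty].$$

In cases (b) and (c), $D$ is arbitrary. This gives the full classification.

**Corollary 4.4.** *For fixed $d$ and $L$, the supremum of $\mathfrak R_{m,n}(\widetilde{\mathcal F})$ over all instances is $\mu^{-\alpha(d,L)+o(1)}$ as $\mu\to\infty$. If $\alpha(d,L)>1/3$, the supremum is within a polylogarithmic factor of $\mu^{-\alpha(d,L)}$.*

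**Remark 4.5.** The proofs are in Appendix C. At margin $\gamma$, the weights store a table with $\gamma^{-p_D}$ rows, each a codeword of length $\gamma^{-q_D}$. A target node corresponds to an entry $(a,b)$. To drive its output to zero, the attacker must write a codeword that is close to row $a$ and has a one in position $b$. This is possible exactly when the entry is one. The adversarial class therefore shatters about $\gamma^{-p_D-q_D}$ nodes.

## 5 Generalization Gap and the Role of the Graph

The proofs for this section are in Appendix D.

**Attack and aggregation are both needed.**

**Proposition 5.1.** *If $\varepsilon=0$, then $\mathfrak R_{m,n}(\widetilde{\mathcal F})\le C\mu^{-1/2}\log^C(2n)$ with $C=C(d,L)$. The same holds for every $\varepsilon\le1$, with $C=C(d,L,\Delta)$, if each row of $P$ has at most $\Delta$ nonzero entries.*

**The gap itself is large.** The slowdown is not an artifact of inequality (1).

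**Proposition 5.2.** *On the instances of Theorem 4.3 with $m=n/2$ and $n$ large, there is a margin $\theta\asymp n^{-\alpha_D}$ for which $\mathbb E\sup_f\mathrm{Gen}(f)$ is bounded below by a positive constant. On the same graphs and at the same margin, this quantity tends to zero if the attack is removed.*

**Comparison with the existing bound.** For our class and $r=2$, Theorem 4.1 of Wen et al. (2025) asserts
$$\mathfrak R_{m,n}(\widetilde{\mathcal F})\le\sqrt{2/\mu}\,\big(\sqrt{2L\log2}+1\big)\big(\|X\|_F+\varepsilon\big).\tag{3}$$
Since $\|X\|_F$ can grow with $n$, a slow rate alone does not contradict (3). Our instances, however, have few nonzero features.

**Proposition 5.3.** *Let $L=3$, $d\ge10$ and $m=n/2$. On the instances of Theorem 4.3, the left side of (3) exceeds the right side by a factor of at least $c\,n^{(d^2-9d-8)/(6(d^2-1))}$, which tends to infinity.*

**Remark 5.4.** The minimizing features in inequality (7) of Wen et al. depend on the network and on the attacked node, but their later contraction steps treat these features as fixed. Our construction exploits this dependence.

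## 6 Conclusion

We have determined the worst-case adversarial TRC exponent of wide Frobenius-bounded GCNs for every fixed depth and feature dimension. Reducing the dimension to five restores the exponent $1/2$ for three layers, and reducing it to one does so for four. From five layers on, no reduction restores it, whereas bounding the degrees does. The sharp dependence on the degree remains open.

## A Notation and Known Results

For $K\subset\mathbb R^h$, let $\|u\|_K=\sup_{z\in K}|\langle u,z\rangle|$ and $\mathrm{gw}(K)=\mathbb E\sup_{z\in K}\langle G,z\rangle$, where $G$ is standard Gaussian. Covering numbers are denoted by $\mathcal N$. Requiring centers to lie in the covered set changes the radius by at most a factor of two. We use the following results.

**(F1)** (Ledoux & Talagrand, 1991, §3.3.) For compact symmetric convex $K$, both $\log\mathcal N(K,\|\cdot\|,t)$ and $\log\mathcal N(B^h,\|\cdot\|_K,t)$ are at most $C\,\mathrm{gw}(K)^2/t^2$. A 1-Lipschitz map does not increase $\mathrm{gw}$.

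**(F2)** (Artstein et al., 2004.) For such $K$, $\log\mathcal N(K,\|\cdot\|,t)\le C\log\mathcal N(B^h,\|\cdot\|_K,ct)$, with universal constants.

**(F3)** (Matoušek, 1996; see Siegel, 2023, Theorem 1.) Let $D\ge5$. For every probability measure $\nu$ on $S^{D-1}$ and every $j\ge1$, some probability measure $\nu'$ with at most $j$ atoms satisfies $\sup_{x\in B^D}\big|\int|\langle x,u\rangle|\,d(\nu-\nu')(u)\big|\le C_Dj^{-1/p_D}$.

**(F4)** (Pinelis, 1994.) For Euclidean vectors $v_i$ and independent uniform signs $\rho_i$, $\Pr(\|\sum\rho_iv_i\|\ge t)\le2\exp(-t^2/(2\sum\|v_i\|^2))$.

**(F5)** (Dudley's bound; Ledoux & Talagrand, 1991, Chapter 11.) If a real process $Z$ has subgaussian increments for a pseudometric $\varrho$ on $K$, then $\mathbb E\sup_z|Z_z-Z_{z_0}|\le C\int_0^{\operatorname{diam}K}\sqrt{\log\mathcal N(K,\varrho,t)}\,dt$. In truncated form, for $\mathcal V\subset[-1,1]^j$ and $t_0\in(0,1)$,
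$$\mathbb E\sup_{v\in\mathcal V}\sum_i\rho_iv_i\le Cjt_0+C\sqrt j\int_{t_0}^1\sqrt{\log\mathcal N(\mathcal V,\ell_\infty,t)}\,dt.$$

**(F6)** (Gallager, 1963, Chapter 2.) There is $\delta_0>0$ such that, for every large multiple $k$ of $6$, some binary linear code of length $k$ and distance at least $\delta_0k$ is defined by $k/2$ parity checks. Each check involves six coordinates, and each coordinate lies in three checks.

**(F7)** (Bach, 2017, Appendix D.) On $S^{D-1}$, the operator $v\mapsto\int\phi(\langle\cdot,u\rangle)v(u)\,du$ multiplies spherical harmonics of even degree $j$ by a scalar $\lambda_j$ with $|\lambda_j|\ge c_D(1+j)^{-(D+2)/2}$.

## B Proof of Theorem 4.1 [Upper Bound]

Let $p\in[0,2]$, $q\in[0,1]$ and $\Gamma\ge1$. A set $K\subset B^h$ containing $0$ is *$(p,q)$-regular with constant $\Gamma$* if, for all $t\in(0,1]$,

- **(R1)** $\log\mathcal N(B^h,\|\cdot\|_K,t)\le\Gamma t^{-p}\log(e/t)$;
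- **(R2)** $\log\mathcal N(KU,\|\cdot\|,t)\le\Gamma t^{-q}\log(e/t)$ for every matrix $U$ with $\|U\|_F\le1$.

Given weights of Frobenius norm at most one, put $K_1=B^d$, and let $K_{l+1}$ be the symmetric convex hull of $\phi(K_lW^{(l)})$. If the input rows lie in $B^d$, then the rows of $PH^{(l-1)}$ lie in $K_l$.

**Lemma B.1.** *With constants depending only on $d$, $l$ and $D$:*

1. *Every $K_l$ is $(2,1)$-regular.*
2. *If $D\ge5$ and $K_l$ spans at most $D$ dimensions, then $K_l$ is $(0,0)$-regular and $K_{l+1}$ is $(p_D,q_D)$-regular.*

*Proof.* We first show that, for symmetric convex $K$, (R1) with $p>0$ implies (R2) with $1/q=1/p+1/2$. By (F2), $K$ is covered by $\exp(C\Gamma t_1^{-p}\log(e/t_1))$ balls of radius $t_1$. Since $\mathrm{gw}(B^hU)\le1$, (F1) covers $B^hU$ by $\exp(Ct_2^{-2})$ balls of radius $t_2$. Together these cover $KU$ at radius $t_1t_2$. Take $t_1=t^{q/p}$ and $t_2=t^{q/2}$.

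For part 1, the set $\phi(K_lW^{(l)})$ contains $0$ and is a 1-Lipschitz image of $K_l$. Hence $\mathrm{gw}(K_{l+1})\le2\,\mathrm{gw}(K_l)$. Since $\mathrm{gw}(K_1)\le\sqrt d$, (F1) gives (R1) with $p=2$, and so $q=1$.

For part 2, the claim about $K_l$ is the volume bound. Now embed the span of $K_l$ in $\mathbb R^D$, and let $w_i$ be the columns of $W^{(l)}$ projected onto that span. For $u$ in the unit ball, put $F_u(x)=\sum_iu_i\phi(\langle x,w_i\rangle)$. Then
$$\sum_i|u_i|\|w_i\|\le1,\qquad\|u-u'\|_{K_{l+1}}\le\sup_{B^D}|F_u-F_{u'}|.$$
As $2\phi(v)=v+|v|$, the function $F_u$ is a linear function plus a difference of two integrals as in (F3), each of mass at most one. It is therefore within $t$ of such an expression with $O(t^{-p_D})$ atoms. Round the parameters of that expression to a precision polynomial in $t$, and choose one $u$ for each rounded expression that occurs. This proves (R1) with $p_D$. Finally, $1/q_D=1/p_D+1/2$. ∎

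The next lemma discretizes the incoming weights of a layer while leaving the outgoing weights free.

**Lemma B.2.** *Let $K$ be $(p,q)$-regular with constant $\Gamma$. Let $\gamma\in(0,1/2]$ and $\Lambda=\lceil\log_2(1/\gamma)\rceil$. There is a finite family $\mathcal U$ of matrices of Frobenius norm at most one, with*
$$\log|\mathcal U|\le C\Gamma^2\Lambda^3\gamma^{-\max\{2,p+q\}},$$
*such that whenever $\|W\|_F,\|W'\|_F\le1$, some $U\in\mathcal U$ and some $U'$ with $\|U'\|_F\le2\Lambda$ satisfy*
$$\sup_{z\in K}\|\phi(zW)W'-\phi(zU)U'\|\le C\Lambda\gamma.$$

*Proof.* The columns $w_i$ of $W$ and rows $w'_i$ of $W'$ satisfy $\sum\|w_i\|\|w'_i\|\le1$. Thus $\phi(zW)W'=\mathbb E[\phi(\langle z,u\rangle)v]$ for a random pair with $\|u\|,\|v\|\le1$.

For $j\in[\Lambda]$, put $\eta_j=2^{-j}$, fix an $\eta_j$-net from (R1), and let $u_j$ be a net point nearest to $u$. Put $u_0=0$ and
$$\xi_j(u,z)=\phi(\langle z,u_j\rangle)-\phi(\langle z,u_{j-1}\rangle).$$
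On $K$ we have $|\xi_j|\le3\eta_j$, and $\sum_j\mathbb E[\xi_jv]$ is within $\gamma$ of $\phi(zW)W'$.

Fix $j$ and draw $N_j=\lceil\Gamma\Lambda\eta_j^{2-q}\gamma^{-2}\rceil$ independent copies $(u^i,v^i)$. By symmetrization, the expected uniform error of the empirical mean of $\xi_jv$ is at most $2N_j^{-1/2}\,\mathbb E\sup_zZ_z$, where
$$Z_z=\Big\|N_j^{-1/2}\sum_i\rho_i\xi_j(u^i,z)v^i\Big\|.$$
Condition on the sample. Then $Z_0=0$, and by (F4) the increments of $Z$ are subgaussian for the pseudometric
$$\varrho(z,z')^2=N_j^{-1}\sum_i|\xi_j(u^i,z)-\xi_j(u^i,z')|^2.$$
We have $\varrho\le6\eta_j$. Also $\varrho(z,z')\le2\|(z-z')U_j\|$, where $U_j$ has the columns $u^i_j/\sqrt{2N_j}$ and $u^i_{j-1}/\sqrt{2N_j}$. Since $\|U_j\|_F\le1$, (R2) and (F5) give
$$\mathbb E\sup_zZ_z\le C\sqrt{\Gamma\Lambda}\,\eta_j^{1-q/2}.$$
So for each $j$ some sample has uniform error at most $C\gamma$. Fix these samples.

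Let $U=\Lambda^{-1/2}[U_1,\dots,U_\Lambda]$, and give $U'$ the corresponding rows $\pm\sqrt{2\Lambda/N_j}\,v^i$. Then $\phi(zU)U'$ is the sum of the empirical means, $\|U\|_F\le1$ and $\|U'\|_F\le2\Lambda$. The matrix $U$ is determined by $2N_j$ net points at each scale. Since $\eta_j\ge\gamma/2$,
$$\log|\mathcal U|\le C\sum_jN_j\Gamma\Lambda\eta_j^{-p}\le C\Gamma^2\Lambda^2\gamma^{-2}\sum_j\eta_j^{2-p-q},$$
and the stated bound follows. ∎

*Proof of Theorem 4.1.* Admissible rows have norm at most $1+\sqrt d$, so by homogeneity we may assume that they lie in $B^d$.

Lemma B.1 shows that each of $K_1,\dots,K_{L-1}$ is regular with $\max\{2,p+q\}\le1/\alpha$:

- For $L\le3$, apply part 2 to $K_1$ with $D=\max\{d,5\}$.
- For $L=4$ and $d=1$, apply part 2 with $D=5$ to both $K_1$ and $K_2$. The latter lies in the span of $\phi(W^{(1)})$ and $\phi(-W^{(1)})$.
- In the remaining cases, apply part 1.

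Process the layers $l=1,\dots,L-1$ in order. At step $l$, the first $l-1$ matrices already belong to finite families, and they determine $K_l$. Apply Lemma B.2 to the current matrices in positions $l$ and $l+1$. Replace them by $U$ and $U'/(2\Lambda)$, and move the factor $2\Lambda$ outside the network. All later operations are 1-Lipschitz in the maximum row norm, so the output changes by at most $C\Lambda^l\gamma$. Finally, round the last weight vector using (R1) for $K_L$ with $p=2$.

This produces at most $\exp(C\Lambda^3\gamma^{-1/\alpha})$ functions. They approximate $\mathcal F$ within $C\Lambda^L\gamma$, uniformly over nodes and admissible inputs. Taking minima preserves uniform approximation, so
$$\log\mathcal N(\widetilde{\mathcal F},\ell_\infty,t)\le Ct^{-1/\alpha}\log^C(e/t).$$
Condition on the support of $\sigma$, whose expected size is $2\mu$. The truncated form of (F5) and Jensen's inequality give
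$$\mathfrak R_{m,n}(\widetilde{\mathcal F})\le Ct_0+C\mu^{-1/2}t_0^{1-1/(2\alpha)}\log^C(e/t_0).$$
Take $t_0=\mu^{-\alpha}$ if $\mu\ge2$. The case $\mu<2$ is trivial. ∎

## C Proofs of Theorem 4.3 and Corollary 4.4 [Lower Bound]

Put $s=D-1\ge5$. For a large multiple $N$ of $6$, set
$$J=N^{s+3},\quad T=N^{2s+3},\quad M=NT,\quad k=J^s,\quad R=T^s,\quad\gamma=T^{-(s+3)/2}.$$
Then $T$ divides $k$, $M\le R$, and
$$\gamma\sqrt k\,J^{(s+3)/2}=1,\qquad k\gamma\to0,\qquad T^3\gamma\to0,\qquad\gamma=(Rk)^{-\alpha_D}.\tag{4}$$
Constants may depend on $d,L,D,\varepsilon$, except that $C_0$ does not depend on $\varepsilon$. Asymptotic notation refers to $N\to\infty$ and is uniform over nodes, stored codewords and attacks. All labels are $+1$, and the filter is the random-walk filter.

**Lemma C.1.** *Assume (2), with $\varepsilon>0$ sufficiently small and $N$ sufficiently large. There is a simple undirected graph with $O(Rk)$ nodes, features in $B^d$, and a set $\mathcal T$ of $Rk/2$ nodes with the following property. For all $\mathcal E\subset\mathcal T$ and $\zeta>0$, some nonnegative $f\in\mathcal F$ satisfies, for every $r$,*
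$$\widetilde f_i\ge c\gamma\quad(i\in\mathcal E),\qquad\widetilde f_i\le\zeta\quad(i\in\mathcal T\setminus\mathcal E).$$

The proof occupies Sections C.1–C.4.

### C.1 The graph

The *rows* are the $R$ points $a\in\{2T+1,\dots,3T\}^s$. The *positions* are the $k$ points $t\in\{4J+1,\dots,5J\}^s$. Take a code from (F6) whose coordinates are the positions. Its dimension is at least $k/2$, so there is a set $I$ of $k/2$ positions on which every binary pattern extends to a codeword.

The graph has four groups of nodes.

- **Sources** are disjoint sets of $M$ nodes. There is an *anchor* $[i,h]$ for each class $i\in[D]$ and each $h\in[5T]$, and a *bit* $[t]$ for each position.
- **Gates** are each adjacent to one collector and to all nodes of the sources they *read*.
- **Collectors** are the nodes $u_a$, one for each row, and $u_{a,b}$, one for each row and each $b\in I$.
- **Targets** are the nodes $(a,b)$ with $b\in I$. They form $\mathcal T$. The target $(a,b)$ is adjacent to $u_a$ and $u_{a,b}$.

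Each $u_{a,b}$ has a single gate, of type G6. Each $u_a$ has its own gates of all the other types in Table 2. We call G1–G6 *tests*. The number $\tau>0$ is defined in Section C.2.

**Table 2: The gates.**

| Type | For each | Sources read | Copies | Permitted vectors |
|---|---|---|---|---|
| G1 | $i,h$ | $[i,h]$ | $k/T$ | $e_i$ |
| G2 | $i,h$ | $[i,h]$ and all $[i',1]$ with $i'\ne i$ | $k/T$ | $e_1+\dots+e_D$ |
| G3 | $t$ | $[t],[2,1],[3,1]$ | 1 | $e_2+e_3+j\tau e_1$, $j\in\{0,1\}$ |
| G4 | $t$ | $[t],[2,1],[4,1]$ | 1 | $e_2+e_4+j\tau e_1$, $j\in\{0,1\}$ |
| G5 | parity check | its six bits, $[2,1],[5,1]$ | 1 | $e_2+e_5+j\tau e_1$, $j\in\{0,2,4,6\}$ |
| G6 | | $[b],[2,1],[6,1]$ | 1 | $e_2+e_6+\tau e_1$ |
| Row gate | | first $a_i$ anchors of each class $i\le s$; first $T$ of class $D$ | $k$ | |
| Bit gate | $t$ | $[t]$; first $t_i$ anchors of each class $i\le s$; first $J$ of class $D$ | 1 | |

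There are $O(Rk)$ nodes so far, and $u_a$ has degree $(10D+5)k$.

### C.2 The first $L-3$ layers

We add $O(Rk)$ nodes below the sources. We also choose the features, the first $L-3$ weight matrices and a matrix $Q$, with all these weights of Frobenius norm at most $C_0$. The choice will give $Y=H^{(L-3)}Q$, whose rows lie in $\mathbb R^D$, two properties.

- **(I1)** For each word $w\in\{0,1\}^k$, some input that is admissible for all $r$ gives $Y=e_i$ on every anchor $[i,h]$, $Y=\tau w_te_1$ on every bit $[t]$, and $Y=0$ on gates, collectors and targets. We say that this input *writes* $w$. The clean input writes $0$.
- **(I2)** Under any admissible input, every row of $Y$ is within $C_0\varepsilon$ of its clean value.

Property (I2) follows from the bounded weights, after enlarging $C_0$. It remains to arrange (I1).

*Case (a).* Add no nodes. Take $Y=\widetilde X$ and $\tau=\varepsilon$, with the clean features prescribed by (I1).

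*Case (b).* Place the sources at level $L-3$, and the other three groups at the next three levels. Treat each bit as a class of its own. For each class and each $l=L-4,\dots,0$, create an ordered pool of nodes at level $l$. A node of that class at level $l+1$ with $j$ neighbors above it is joined to the first $j$ nodes of the pool. The size of the pool is the largest such $j$.

The first pool has $O(Rk)$ nodes for an anchor class and at most $7R$ nodes for a bit. Each later pool is no larger than the part of its class two levels above. Hence $O(Rk)$ nodes are added.

Give the level-0 nodes of anchor class $i$ the feature $(1,i-1)/D$, padded with zeros. All other features are zero. To write $w$, put $(\varepsilon w_t,0)$ on the level-0 pool of bit $t$. On these inputs, $H^{(l)}$ vanishes above level $l$. Every node at levels $1,\dots,L-3$ has exactly half its neighbors below it, so the signal of each class is halved at each step up.

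Define $\Theta=(\Theta_1,\dots,\Theta_D)$ by
$$\Theta_i(z)=\phi(z_2-(i-2)z_1)-2\phi(z_2-(i-1)z_1)+\phi(z_2-iz_1).$$
Then $\Theta(1,i-1)=e_i$. Let the first layer compute these ReLUs, and absorb their linear combinations into the next matrix, which is $Q$ if $L=4$. Use identity weights in the remaining layers, and scale $Q$ by $2^{L-3}D$. This gives (I1) with $\tau=D\varepsilon$.

*Case (c).* Start from the graph of case (b). Duplicate levels 0 and 1, and attach both copies to level 2 in the same way. Where case (b) uses the nonnegative feature $(x_1,x_2)$, put $x_1$ in the first copy and $-x_2$ in the second. With $W^{(1)}=(1,-1)$, the second aggregation at level 2 equals $(x_1,x_2)/6$. Continue as in case (b), one layer later, and adjust the scale of $Q$. Again $\tau=D\varepsilon$.

### C.3 The last three layers

Let $z_j=(PY)_j$. If gate $j$ reads $n_j$ sources, put $g_j=(n_j+1/M)z_j$. Writing $\overline Y_v$ for the average of $Y$ over a source $v$, we have
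$$g_j=\sum_{v\text{ read by }j}\overline Y_v+\frac1MY_{\text{collector of }j}.\tag{5}$$
The last term is $o(1/T)$ by (I2). Copies of a gate with the same collector have the same $g_j$.

**The penalty.** Put $\pi(z)=(z_1,\dots,z_s)/z_D$ and $\Omega=\{z:z_D\ne0,\ \pi(z)\in[3/2,6]^s\}$. The *base vector* of a test is its permitted vector with $\tau$ set to zero. Distinct base vectors are not parallel, and none lies in $\overline\Omega$. Choose closed balls around them, with radius at most $1/4$ and depending only on $D$, so that the balls avoid $\overline\Omega$ and no line through $0$ meets two of them.

By (I2), we can choose $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$:

- for every test $j$, its permitted vectors and all attainable values of $g_j$ lie in the ball of its base vector;
- $\tau\le1/2$ and $20DC_0\varepsilon\le\delta_0$.

Let $\mathcal Z$ be the finite union of the lines spanned by permitted vectors. On the sphere, multiply the product of the squared distances to these lines by a smooth, even, nonnegative cutoff. Take the cutoff to be one on the directions of the balls and zero on $\Omega$. Extend the product homogeneously to a function $\psi\ge0$. Then $\psi$ vanishes on $\Omega\cup\mathcal Z$. Since tests read $O(1)$ sources,
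$$\psi(z_j)\ge c\operatorname{dist}(g_j,\mathcal Z)^2\quad\text{for every test }j.\tag{6}$$

**The table.** Given $\mathcal E$, choose a codeword $w^a$ for each row so that, for $b\in I$,
$$w^a_b=0\iff(a,b)\in\mathcal E.$$
Let $\chi:\mathbb R^s\to[0,1]$ be smooth, equal to one on $(\tau/4)B^s$, and supported in $(\tau/2)B^s$. Put $\kappa_a=(n_j+1/M)/T$ for a row gate $j$ of row $a$. Put $\kappa_t=(n_j+1/M)/J$ for a bit gate $j$ of position $t$. Both are at most $5D$. With $\mathbf e_t$ denoting the standard basis of $\mathbb R^k$, define
$$V^{\rm row}(z)=-\frac\gamma{\sqrt k}|z_D|\sum_a\kappa_a\,\chi(T\pi(z)-a)\,w^a,$$
$$V^{\rm bit}(z)=\gamma\sqrt k\,|z_D|\sum_t\kappa_t\,\chi(J\pi(z)-t-\tau e_1)\,\mathbf e_t,$$
both extended by zero to $z_D=0$. Put $V=(V^{\rm row}+V^{\rm bit},\psi)$, which takes values in $\mathbb R^{k+1}$. On the sphere, all the bumps have disjoint supports inside $\Omega$. In particular,
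$$\|V^{\rm row}(z)+V^{\rm bit}(z)\|_1\le5D\gamma\sqrt k\,\|z\|.\tag{7}$$

**Lemma C.2.** *For every $\zeta>0$ there are finite matrices $U,U'$ with $\|\phi(zU)U'-V(z)\|\le\zeta\|z\|$ for all $z$. Their Frobenius norms are bounded independently of $N$, $\mathcal E$ and $\zeta$.*

*Proof.* Let $G$ be a smooth, even, vector-valued function on $S^s$. Suppose that its derivatives of order $j\le2D$ have Euclidean norm at most $C\beta F^j$, where $F\ge1$. Let $G_j$ be its harmonic component of degree $j$. The corresponding Laplace eigenvalue has modulus at least $j^2$, so
$$\sum_j\big(1+(j/F)^{4D}\big)\|G_j\|_{L^2}^2\le C\beta^2.$$
Since $s+3\le4D$, this gives $\sum_j(1+j)^{s+3}\|G_j\|_{L^2}^2\le C\beta^2F^{s+3}$. By (F7),
$$G(z)=\int\phi(\langle z,u\rangle)v(u)\,du,\qquad v=\sum_{j\text{ even}}G_j/\lambda_j,\qquad\|v\|_{L^2}\le C\beta F^{(s+3)/2}.$$
The constant does not depend on the output dimension.

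By disjointness of the bumps, this applies to $V^{\rm row}$ with $(\beta,F)=(\gamma,T)$ and to $V^{\rm bit}$ with $(\gamma\sqrt k,J)$. It applies to $\psi$ with $(1,1)$. In each case $\beta F^{(s+3)/2}=1$. So $V$ has such a representation with $\int\|v\|\le C$.

Partition the sphere into small cells. Pick $u_i$ in cell $i$, and let $v_i$ be the integral of $v$ over that cell. Then $\sum\|v_i\|\le C$, and $\sum_i\phi(\langle z,u_i\rangle)v_i$ is as accurate as required once the cells are small enough. For each $v_i\ne0$, give $U$ the column $\|v_i\|^{1/2}u_i$ and $U'$ the row $\|v_i\|^{-1/2}v_i$. ∎

Let $S$ have as columns all the vectors $2^{-(k+1)/2}\rho$ with $\rho\in\{\pm1\}^{k+1}$. Its rows are orthonormal. Set
$$W^{(L-2)}=QU,\qquad W^{(L-1)}=U'S,\qquad W^{(L)}=2^{-(k+1)/2}(1,\dots,1)^\top.$$
All weights now have bounded Frobenius norm. Up to an error $O(\zeta)$, the output at $(a,b)$ is
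$$\tfrac12\big(\Phi(v_a)+\Phi(v_{a,b})\big),\qquad\Phi(v)=\mathbb E_\rho\,\phi(\langle\rho,v\rangle),\tag{8}$$
where $v_a$ and $v_{a,b}$ are the averages of $V(z_j)$ over the neighbors of $u_a$ and $u_{a,b}$. Khintchine's inequality gives $\Phi(v)\ge\|v\|/4$. Dividing each weight matrix by a constant puts the network in $\mathcal F$ and changes its output by a constant factor.

### C.4 Analysis of the attacks

**Targets outside $\mathcal E$.** Here $w^a_b=1$. Let the attacker write $w^a$. Every test of $u_a$ and $u_{a,b}$ then receives a permitted vector, so $V$ vanishes on the tests. It also vanishes on the targets, where $z_j=0$. The row and bit gates lie in $\Omega$, where $\psi=0$. The row gates contribute $-\gamma\sqrt k\,w^a$ in total, and the bit gates contribute $\gamma\sqrt k\,w^a$. Hence (8) is zero.

**Targets in $\mathcal E$.** Fix any admissible input. We show that $\max\{\|v_a\|,\|v_{a,b}\|\}\ge c\gamma$, so we may assume that both norms are at most $\gamma$.

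Since $\psi\ge0$, the penalties of the gates of $u_a$ sum to $O(k\gamma)$, and the penalty of the G6 gate is $O(\gamma)$. By (4) and (6), every test of these two collectors has $\operatorname{dist}(g_j,\mathcal Z)=o(1)$. For G1 and G2, the $k/T$ copies improve this to $O(\sqrt{T\gamma})=o(1/T)$. By the choice of the balls, the nearest line is spanned by a vector permitted for that test. We now apply (5) to each type.

*Anchors.* G1 gives $\overline Y_{[i,h]}=\lambda_{i,h}e_i+o(1/T)$ with $\lambda_{i,h}\in[1/2,3/2]$. G2 gives $\lambda_{i,h}=\lambda_{i',1}+o(1/T)$ whenever $i'\ne i$. Hence, for a single $\lambda\in[1/2,3/2]$,
$$\overline Y_{[i,h]}=\lambda e_i+o(1/T)\quad\text{for all }i,h.$$

*Bits.* G3 gives a scalar $\lambda'_t$ and a bit $w_t\in\{0,1\}$ with
$$\overline Y_{[t]}+\lambda(e_2+e_3)=\lambda'_t(e_2+e_3+\tau w_te_1)+o(1).$$
G4 shows that the third coordinate of $\overline Y_{[t]}$ is $o(1)$. Thus $\lambda'_t=\lambda+o(1)$ and $\overline Y_{[t]}=\lambda\tau w_te_1+o(1)$.

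*The word.* Since $\tau$ is fixed, for large $N$ the G5 tests force $w$ to satisfy every parity check, and G6 forces $w_b=1$. But $w^a_b=0$. So $w$ and $w^a$ are distinct codewords, and $\|w-w^a\|_1\ge\delta_0k$.

*The comparison.* A row gate or bit gate reads $O(T)$ anchors. Therefore
$$g_j=\lambda(a,T)+o(1)\qquad\text{or}\qquad g_j=\lambda(t+\tau w_te_1,J)+o(1),$$
respectively. In the first case $T\pi(z_j)=a+o(1)$. In the second, $J\pi(z_j)=t+\tau w_te_1+o(1)$. So every bump takes exactly the value, zero or one, that it takes when $w$ is written. The factor $\kappa|z_D|$ equals $\lambda+o(1)$ in both cases.

It follows that the gates of $u_a$ contribute $\lambda\gamma\sqrt k\,(w-w^a)$ to the first $k$ coordinates of $\sum_jV(z_j)$, up to an $\ell_1$ error $o(\gamma k^{3/2})$. The other neighbors of $u_a$ are $k/2$ targets, each with $\|z_j\|\le C_0\varepsilon$. By (7), their total contribution has $\ell_1$ norm at most $\delta_0\gamma k^{3/2}/8$.

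The first $k$ coordinates of the sum thus have $\ell_1$ norm at least $\delta_0\gamma k^{3/2}/4$. Dividing by $\sqrt k$ and by the degree of $u_a$ gives
$$\|v_a\|\ge\frac{\delta_0\gamma}{4(10D+5)}.$$
Since $\zeta$ can be taken arbitrarily small, Lemma C.1 follows. ∎

### C.5 From shattering to the TRC

*Proof of Theorem 4.3.* The graph of Lemma C.1 has at most $C_1Rk$ nodes. Choose the largest multiple $N$ of $6$ with $C_1Rk\le\mu$, so that $Rk\asymp\mu$. Take $h=\lfloor n/(2\mu)\rfloor\ge2$ disjoint copies of the graph. Let the remaining nodes form a path with zero features.

For $i\in\mathcal T$, let $\Sigma_i$ be the sum of $\sigma$ over the $h$ copies of $i$. Put $p_0=\mu/n\le1/4$. Since $hp_0\in[1/4,1/2]$,
$$\mathbb E\,\phi(\Sigma_i)\ge hp_0(1-2p_0)^{h-1}\ge1/16.$$
Apply Lemma C.1 with $\mathcal E=\{i:\Sigma_i>0\}$. The chosen network is independent of $\sigma$ on the non-target nodes, so those nodes contribute zero in expectation. Letting $\zeta\to0$ and using (4),
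$$\mathfrak R_{m,n}(\widetilde{\mathcal F})\ge\frac{c\gamma|\mathcal T|}{16\mu}\ge c'\mu^{-\alpha_D}.\qquad∎$$

*Proof of Corollary 4.4.* Theorem 4.1 gives the upper bounds. Theorem 4.3 gives the lower bounds when $\alpha<1/2$, with $D\to\infty$ in cases (b) and (c).

For $\alpha=1/2$, take a path with the random-walk filter, all features $e_1$, all labels $+1$ and $\varepsilon=0$. The class contains the constant outputs $0$ and $1$. Comparing second and fourth moments gives $\mathfrak R_{m,n}\ge\mu^{-1}\mathbb E\,\phi(\sum_i\sigma_i)\ge c\mu^{-1/2}$ for $\mu\ge1$. ∎

## D Proofs of Propositions 5.1–5.3 [Generalization Gap]

*Proof of Proposition 5.1.* In the proof of Theorem 4.1, replace $K_l$ by the subset consisting of $0$ and the rows of $PH^{(l-1)}$ attained on admissible inputs. This subset inherits (R1) with $p=2$.

If $\varepsilon=0$, the subset has at most $n+1$ points. In the bounded-degree case, each row is a 1-Lipschitz function of at most $\Delta^L$ input rows. The subset then has Euclidean entropy at most $\log(n+1)+d\Delta^L\log(C/t)$ at scale $t$.

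In both cases (R2) holds with $q=0$ and $\Gamma=C\log(2n)$. The proof of Theorem 4.1 now applies with $\max\{2,p+q\}=2$. ∎

*Proof of Proposition 5.2.* For $m=n/2$, the instance contains two copies of each target. Let $\theta$ be the value $c\gamma$ in Lemma C.1. Put $\beta_i=2/n$ on training nodes and $\beta_i=-2/n$ on test nodes. Since $\sum_i\beta_i=0$,
$$\mathrm{Gen}(f)=\sum_i\beta_i\big(1-\ell_\theta(\widetilde f_i)\big).$$
Apply Lemma C.1 to the set $\mathcal E$ of targets whose two copies are both training nodes. Then $\mathbb E|\mathcal E|\ge|\mathcal T|/5$, and the target nodes contribute at least $4|\mathcal E|/n-2\zeta/\theta$.

Condition on the split of the target nodes. The network is then fixed, and the remaining $\beta_i$ are exchangeable. Their expected contribution is therefore at most $|\sum_{i\text{ target}}\beta_i|$ in absolute value. The mean of this quantity is at most $2/\sqrt n$, because the $\beta_i$ are centered and negatively correlated. Since $|\mathcal T|\asymp n$, the first claim follows on letting $\zeta\to0$.

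The second claim follows from (1), Proposition 5.1 and $\alpha_D<1/2$. ∎

*Proof of Proposition 5.3.* In case (a), only anchor nodes have nonzero features. With two copies of the graph, $\|X\|_F^2=10DTM=10DN^{4s+7}$, while $n\asymp N^{3s(s+2)}$. The ratio of the two sides of (3) is therefore at least
$$c\,\gamma\sqrt{n/N^{4s+7}}\asymp N^{(s^2-7s-16)/2}.$$
Substituting $s=d-1$ gives the stated exponent, which is positive for $d\ge10$. ∎

## E Limitations

The constants depend on $d$ and $L$, and the widths and degrees in the lower bound grow with $n$. The lower bound is proved for the random-walk filter only. The exponent $1/3$ is matched up to $\mu^{o(1)}$, and the radius $\varepsilon_0$ may shrink as that exponent is approached. The results concern uniform convergence of the exact adversarial loss in binary classification. They do not exclude faster rates for particular training algorithms, or for surrogate losses such as the one in the multi-class analysis of Wen et al.
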